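# Uniform Inference for State-Dependent Local Projections in Wide Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for state-dependent local projections are applied to panels with many more units than dates, but existing theory requires the opposite when the errors contain aggregate shocks. We study the spline estimator of David, Giacomini, Jiao and Wang (2026) with $N$ units, $T$ dates and $J$ basis functions. We show that it attains the minimax sup-norm rate, and that its feasible band has exact asymptotic coverage when $N\log^4T=o(JT)$. The earlier requirement was $N=o(T/J)$, together with a high-level condition on the variance estimator. The new threshold is sharp up to the logarithm: when $N/(JT)\to\infty$, coverage at a state without aggregate exposure can be arbitrarily close to zero. An estimator that smooths each cross section separately removes the threshold. In factor models, its band has the smallest possible order of width at every state, up to logarithms.

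## 1 Introduction

State-dependent local projections (LPs) are usually estimated on wide panels, yet the theory behind their confidence bands excludes such panels once the LP error contains aggregate shocks. David, Giacomini, Jiao and Wang (2026; DGJW below) give conditions under which the causal response to an aggregate shock is identified as a function $g(z)$ of a predetermined state. They estimate it with $J$ splines. For a $\kappa$-smooth response, their Theorem 2 gives the sup-norm rate
$$J^{1-\kappa}+J\sqrt{\chi/(NT)}$$
and a studentized uniform band. Here $\chi$ measures cross-sectional dependence, and it is of order $N$ when the errors share an aggregate component. Their growth conditions imply $J\chi/T\to0$, which then forces $N\ll T/J$. The band also assumes that the estimated covariance is accurate relative to the standard error at every state (their condition U-Feasible). Their variance theorem gives relative consistency only at states whose variance has the worst-case order.

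This paper determines when the band is valid and supplies an alternative when it is not. There are three results.

First, we strengthen DGJW's theorem for the same estimator and band. Under their regularity conditions, the sup-norm rate is $J^{-\kappa}+\sqrt{J\chi\log T/(NT)}$. With bounded conditional moments it improves further and matches a minimax lower bound. The feasible band is valid as long as standard errors differ across states by a factor $o(\sqrt T/\log^2T)$. With bounded conditional moments this holds whenever $N\log^4T=o(JT)$. The required accuracy of the variance estimator is proved, and $J$ may exceed $T$.

Second, the threshold $N\asymp JT$ is a property of the estimator. Beyond it, we derive a non-Gaussian limit for the $t$-statistic in a simple LP. Its limiting coverage tends to zero as the number of controls increases.

Third, we propose a date-by-date estimator whose band needs no restriction on $N/(JT)$.

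Our rate result is closest to Ablay, Xu and Wang (2026). Their Theorem 3 gives the integrated rate $T^{-1/2}+\sqrt{J/(NT)}+J^{-\kappa}$ for a series LP with fixed effects. We treat the sup norm, lower bounds over all estimators, and feasible bands, but not fixed effects. Almuzara and Sancibrián (2024) obtain inference on finite-dimensional LP coefficients that is uniform in the strength of aggregate noise. Like them, we use the known autocorrelation structure of LP scores. Nikolaishvili (2026) gives bands over shock sizes for a single time series, where all points share one rate.

Our proofs borrow the use of spline locality from Huang (2003), Chen and Christensen (2015) and Cattaneo, Farrell and Feng (2020). The blocking argument follows Zhang and Wu (2017), as does DGJW's. Rates with a parametric and a nonparametric term are familiar from functional data (Cai and Yuan, 2011). Bands that adapt to degeneracy appear for dyadic data in Cattaneo, Feng and Underwood (2024). Our non-Gaussian limit is of the type studied by Drton and Xiao (2016). The new estimator combines the two-pass idea of Fama and MacBeth (1973), used nonparametrically by Cattaneo, Crump, Farrell and Schaumburg (2020), with the determinant weights of Dereziński and Mahoney (2019).

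Section 2 explains the mechanism in a factor model. Section 3 gives the rate and the band, Section 4 shows that they are sharp, and Section 5 develops the new estimator. The appendices contain all proofs.

## 2 A Simple Framework: A Factor DGP

Fix the horizon $h$ and let $n=T-h$ and $\ell=\log T$. Write $y_{it}=Y_{i,t+h}$ for the outcome, $z_{it}=Z_{i,t-1}\in[0,1]$ for the state, and $w_{it}\in\mathbb R^d$ for the predetermined controls, with $d$ fixed. The LP on the aggregate shock $X_t$ is
$$y_{it}=g(z_{it})X_t+w_{it}^\top\gamma+u_{it},\qquad i\le N,\ t\le n.\tag{1}$$

Limits are taken as $T\to\infty$. The data-generating process (DGP), $N$ and $J$ may change with $T$, but the positive constants $c,C$ may not. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, and a bar for an average over $t\le n$.

All date-$t$ variables are time-invariant functions of i.i.d. innovations $(\zeta_{t+h},\zeta_{t+h-1},\dots)$, where $\zeta_t$ collects aggregate and individual innovations. A scalar process has *short memory* if replacing $\zeta_{t+h-k}$ by an independent copy changes it by at most $T^C\rho^k$ in $L^1$, for a fixed $\rho<1$.

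Our running example is the **factor DGP**
$$y_{it}=g(z_{it})X_t+\lambda(z_{it})^\top F_t+\varepsilon_{it},\tag{2}$$
with the following ingredients.

- The aggregate innovations $\xi_t$ are i.i.d. standard Gaussian vectors of dimension at most $T^C$, and $X_t$ is the first coordinate. The vector $F_t$ lists distinct coordinates of $(\xi_t,\dots,\xi_{t+h})$ other than $X_t$. It may thus contain latent shocks and the intermediate shocks $X_{t+1},\dots,X_{t+h}$.
- The $\varepsilon_{it}$ are i.i.d. $\mathcal N(0,1)$, independent of $\xi$, and realized at date $t+h$.
- The state $z_{it}$ is a short-memory function of past $\xi$'s and of unit $i$'s own past innovations, which are independent across units and of $(\xi,\varepsilon)$. Given the path of $\xi$, its density lies between $c$ and $C$. We call the states *exogenous* if they do not depend on $\xi$.
- The controls are aggregate, $w_{it}=W_t$, and independent of $(\xi,\varepsilon,z)$. They have short memory, bounded moments of every order, and $\mathbb EW_tW_t^\top=I_d$.
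- The loading satisfies $|\lambda(z)|\le1$ and is Lipschitz with constant at most $T^C$.

For smooth loadings, the natural standard error at $z$ is of order $|\lambda(z)|/\sqrt T+\sqrt{J/(NT)}$. A pooled regression also estimates objects shared across states, such as $\gamma$, with errors of order $T^{-1/2}$. Products of two such errors contribute $1/T$ at every state. Where $\lambda(z)=0$, this is negligible only if $1/T\ll\sqrt{J/(NT)}$, that is, if $N\ll JT$. The theorems below make this reasoning precise.

**Table 1.** Guarantees under strong aggregate noise ($\chi\asymp N$) and bounded conditional moments.

| | DGJW | Same estimator (Section 3) | Date-by-date (Section 5, factor DGP) |
|---|---|---|---|
| Sup-norm error | $J^{1-\kappa}+J/\sqrt T$ | $J^{-\kappa}+\sqrt{\ell/T}$ | $J^{-\kappa}+\sqrt{\ell/T}$ |
| Undersmoothing | $NT\ll J^{2\kappa-1}$ | $NT\ell\ll J^{2\kappa+1}$ | $NT\ell\ll J^{2\kappa+1}$ |
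| Further limit on $N$ | $N\ll T/J$ | $N\ell^4\ll JT$ | polynomial in $T$ |
| Variance accurate at all states | assumed | proved | proved |

## 3 Estimation and Inference

We now return to the general model (1).

### 3.1 Sieve Estimator

Let $B=(B_1,\dots,B_J)^\top$ be B-splines of fixed order $r\ge2$, normalized to sum to one. The knots are simple and deterministic, and they divide $[0,1]$ into *cells* $I$ of length between $c/J$ and $C/J$. Let $(\hat b,\hat\gamma)$ and $\hat u_{it}$ be the OLS coefficients and residuals from regressing $y_{it}$ on $(X_tB(z_{it}),w_{it})$. DGJW's pooled estimator is $\hat g(z)=B(z)^\top\hat b$. Define
$$A_t=\frac JN\sum_iX_t^2B(z_{it})B(z_{it})^\top,\qquad D_t=\frac JN\sum_iX_tB(z_{it})w_{it}^\top,\qquad H_t=\frac1N\sum_iw_{it}w_{it}^\top,$$
$$s_t=\frac JN\sum_iX_tB(z_{it})u_{it},\qquad s^w_t=\frac1N\sum_iw_{it}u_{it},\qquad \hat s^w_t=\frac1N\sum_iw_{it}\hat u_{it}.$$
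After partialling out the controls, the estimated influence of date $t$ is
$$\hat v_t(z)=B(z)^\top\tilde A^{-1}\hat s_t,$$
where
$$\tilde A=\bar A-J^{-1}\bar D\bar H^{-1}\bar D^\top,\qquad \hat s_t=\frac JN\sum_iX_tB(z_{it})\hat u_{it}-\bar D\bar H^{-1}\hat s^w_t.$$

### 3.2 Inference

For sequences $f,f'\in\mathbb R^n$, write the Bartlett covariance with bandwidth $L$ as
$$\langle f,f'\rangle_L=\frac1n\sum_{t,t'\le n}\Big(1-\frac{|t-t'|}{L+1}\Big)_+f_tf'_{t'},\qquad |f|_L^2=\langle f,f\rangle_L.$$
Let $\mathcal Z_0\subset[0,1]$ be an interval or a finite grid, and set $\hat\sigma(z)=|\hat v(z)|_L/\sqrt n$. Given the data, let $G^*$ be a centered Gaussian process with covariance $\langle\hat v(z),\hat v(z')\rangle_L$. Let $\hat c$ be the $(1-\alpha)$ quantile of $\sup_{\mathcal Z_0}|G^*(z)|/|\hat v(z)|_L$. The band is
$$\hat g(z)\pm\hat c\,\hat\sigma(z),\qquad z\in\mathcal Z_0.\tag{3}$$
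This is DGJW's band, written in a different normalization. When $\mathcal Z_0$ is a single point, it is their pointwise interval.

### 3.3 Asymptotic Properties

**Assumption 1 (Exogeneity).** For a filtration $(\mathcal F_t)$, the variables $(z_{it},w_{it})$, $X_t$ and $u_{it}$ are measurable with respect to $\mathcal F_{t-1}$, $\mathcal F_t$ and $\mathcal F_{t+h}$, respectively. Moreover, $\mathbb E[X_t\mid\mathcal F_{t-1}]=\mathbb E[X_tu_{it}\mid\mathcal F_{t-1}]=0$ and $\mathbb Es^w_t=0$.

This follows from DGJW's identifying conditions when $\gamma$ is the population projection coefficient. Call a process $f$ a *score* if $f_t$ is $\mathcal F_{t+h}$-measurable and $\mathbb E[f_t\mid\mathcal F_{t-1}]=0$. Scores are uncorrelated beyond lag $h$, so their long-run covariance is
$$\langle f,f'\rangle=\sum_{|k|\le h}\mathbb Ef_tf'_{t-k}.$$
The coordinates of $s_t$ are scores. Let $\Omega$ be their long-run covariance matrix.

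**Assumption 2 (Sampling and moments).**

(i) $X_t$, $z_{it}$ and the coordinates of $w_{it}$ and $s_t$ have short memory.

(ii) For some $q>4$, $\mathbb E[|X_t|^{2q}\mid\mathcal F_{t-1}]\le C$ and $\|w_{it}\|_{2q}+\|u_{it}\|_{2q}\le C$.

(iii) There is a $\sigma$-field $\mathcal A$, with respect to which $X_t$ is measurable, such that given $\mathcal A$ the pairs $(z_{it},u_{it})$ are independent across $i$. Also, $\mathbb P(z_{it}\in I\mid\mathcal A)\le C/J$ for each cell.

(iv) The eigenvalues of $A=\mathbb EA_t$ and of $\mathbb EH_t$ are at least $c$. In operator norm, $\varsigma^2:=\sum_k\|\mathbb Es^w_ts^{w\top}_{t-k}\|\le C$.

**Assumption 3 (Standardized score).** The eigenvalues of $\Omega$ are at least $cJ/N$, and $\|a^\top s_t\|_q\le C(a^\top\Omega a)^{1/2}$ for all $a\in\mathbb R^J$.

**Assumption 4 (Smoothness and growth).** The Hölder-$\kappa$ norm of $g$ is at most $C$, where $0<\kappa\le r$. For some $\epsilon>0$,
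$$J\le N\le T^C,\qquad L/\ell^2\to\infty,\qquad J\le(T/L)^{q/2-1}T^{-\epsilon}.$$

Assumptions 2 and 3 restate, for B-splines, parts of DGJW's Assumption A.1, with $q$ in the role of their $q_0$. We do not use their Gram-matrix concentration condition or their conditions U-Norm, U-FD and U-Feasible. The bounds on $J$ and $N$ in Assumption 4 are weaker than theirs, which include $J/N\to0$ and $LJ/\sqrt T\to0$. The lower bound on $L$ holds for the Newey–West rule they use.

The standard error of the linear term is $\sigma(z)$, where
$$\sigma^2(z)=n^{-1}B(z)^\top A^{-1}\Omega A^{-1}B(z).$$
With $\mu=1\vee\max_j\|\frac JN\sum_iB_j(z_{it})|w_{it}|\|_q$, set
$$\bar\sigma=\max\Big\{\sup_{z\in[0,1]}\sigma(z),\ \frac{\mu\varsigma}{\sqrt n}\Big\},\qquad\underline\sigma=\inf_{z\in\mathcal Z_0}\sigma(z).$$
Thus $\bar\sigma$ is the largest standard error in the regression, including that of the controls. We use two measures of aggregate noise:
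$$\chi=1\vee\frac NJ\lambda_{\max}(\Omega)\vee N\varsigma^2,\qquad\Lambda=\varsigma+\max_j\|\mathbb E[s_{jt}\mid\mathcal A]\|_2.$$
Under DGJW's assumptions, the first has the order of their $\chi_{h,J,N}$. Some conclusions use one further condition, which they do not impose:
$$\mathbb E\big[X_t^2u_{it}^2+|w_{it}|^{2q}\mid z_{it}\big]\le C.\tag{LM}$$

**Theorem 1 (Uniform rate).** *Under Assumptions 1–4,*
$$\sup_{z\in[0,1]}|\hat g(z)-g(z)|=O_p\big(J^{-\kappa}+\sqrt\ell\,\bar\sigma\big),\qquad c\sqrt{\frac J{NT}}\le\underline\sigma\le\bar\sigma\le C\sqrt{\frac{J\chi}{NT}}.$$
*Under (LM), also $\Lambda\le C$ and $\bar\sigma\le C\{\Lambda/\sqrt T+\sqrt{J/(NT)}\}$.*

The estimator does not involve $L$, so here Assumption 4 may be read with $L=\lceil\ell^3\rceil$. For $\kappa=2$, $N\ge T$ and $\chi\asymp N$, DGJW's bound is at best $T^{-1/4}$. Under (LM), Theorem 1 gives $\sqrt{\ell/T}$.

**Theorem 2 (Feasible band).** *Suppose that Assumptions 1–4 hold and that*
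$$\text{(U)}\quad\frac{\sqrt\ell\,J^{-\kappa}}{\underline\sigma}\to0,\qquad\qquad\text{(R)}\quad\frac{\ell^2}{\sqrt T}\,\frac{\bar\sigma}{\underline\sigma}\to0.$$
*Then $\sup_{\mathcal Z_0}|\hat\sigma(z)/\sigma(z)-1|\to_p0$, $\hat c=O_p(\sqrt\ell)$, and*
$$\mathbb P\big\{|\hat g(z)-g(z)|\le\hat c\,\hat\sigma(z)\text{ for all }z\in\mathcal Z_0\big\}\to1-\alpha.$$

By Theorem 1, (U) holds if $NT\ell/J^{2\kappa+1}\to0$. Condition (R) holds in each of three cases:

1. $\chi\ell^4/T\to0$.
2. (LM) holds and $N\ell^4/(JT)\to0$.
3. (LM) holds and $\underline\sigma\ge c/\sqrt T$, so that aggregate noise is present throughout $\mathcal Z_0$.

**Remark 1 (Comparison).** DGJW's condition U-Growth implies $NT/J^{2\kappa-1}\to0$ and $J\chi/T\to0$. The first makes $J$ grow polynomially in $T$, so together they imply (U) and case 1. Case 2 enlarges the admissible $N$ by a factor $J^2/\ell^4$.

The assumptions allow states at which the rate switches.

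**Proposition 1.** *In the factor DGP with exogenous states and $J\le N\le T^C$, Assumptions 1–3 and (LM) hold for every $q$, and $\Lambda\le C(\sup|\lambda|+N^{-1/2})$. If the coordinates of $\lambda$ lie in the spline space, then $\sigma^2(z)\asymp|\lambda(z)|^2/T+J/(NT)$.*

## 4 Optimality and the Limits of the Pooled Estimator

Let $\mathcal P(\lambda_0)$ be the class of factor DGPs with i.i.d. uniform states, $W_t=1$, $\sup|\lambda|\le\lambda_0\le1$, and $g$ in the unit Hölder-$\kappa$ ball.

**Proposition 2 (Lower bounds).** *Let $N\le T^C$. For all large $T$:*

*(a) Every estimator has sup-norm error at least*
$$c\Big\{\lambda_0\sqrt{\ell/T}+\big(\ell/(NT)\big)^{\kappa/(2\kappa+1)}\Big\}$$
*with probability at least $c$ under some member of $\mathcal P(\lambda_0)$.*

*(b) Fix a state $z$ and a loading $\lambda$ of bounded Hölder-$\kappa$ norm, and let $F_t$ consist of latent date-$t$ shocks. Every estimator has error at $z$ at least $c\{|\lambda(z)|/\sqrt T+(NT)^{-\kappa/(2\kappa+1)}\}$ with probability at least $c$, for some $g$ in the ball.*

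Theorem 1 and Proposition 1 hold along every sequence of DGPs in the class. They show that $\hat g$ with $J=\lfloor(NT/\ell)^{1/(2\kappa+1)}\rfloor$ attains the bound in (a) whenever $N^{2\kappa}\ge T/\ell$. The pooled estimator is therefore minimax rate-optimal in the sup norm. In very wide panels, however, it can fail at individual states.

**Theorem 3 (Failure beyond the threshold).** *Consider the factor DGP with $h=1$, $g=0$, i.i.d. uniform states and*
$$y_{it}=z_{it}X_{t+1}+\varepsilon_{it},\qquad W_t=(\nu_{t-1}+\nu_{t-2})/\sqrt2,\qquad\nu_t\ \text{i.i.d. }\mathcal N(0,I_d).$$
*Let Assumption 4 hold and $N/(JT)\to\infty$. Then $\sigma(0)=o(1/T)$, but for independent $\chi^2_d$ variables $U$ and $V$,*
$$T\hat g(0)\Rightarrow-\frac{3U-V}8,\qquad\frac{\hat g(0)}{\hat\sigma(0)}\Rightarrow-\frac{3U-V}{2\sqrt{9U+V}}.$$
*The second limit is not standard normal for any $d$. The limiting coverage of (3) with $\mathcal Z_0=\{0\}$ tends to zero as $d\to\infty$.*

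With cubic splines, $\kappa=4$, $N=T^2$, $J\asymp\sqrt T$ and $L\asymp T^{2/9}$, this DGP satisfies (LM) and every hypothesis of Theorem 2 except (R). In it, $\bar\sigma/(\sqrt T\underline\sigma)\asymp\sqrt{N/(JT)}$. Hence (R) and case 2 are sharp up to their logarithmic factors.

## 5 A Date-by-Date Estimator

The failure arises because estimation error from noisy states reaches quiet ones. We prevent this by running a separate time-series regression at each state.

For a cell $I$, let $P_I(z)=(1,\tilde z,\dots,\tilde z^{r-1})^\top\mathbf 1\{z\in I\}$, where $\tilde z$ is $z$ rescaled from $I$ to $[0,1]$. Let $\operatorname{adj}$ denote the adjugate matrix.

**Algorithm 1.** For each cell $I$ and each $z\in I$:

1. At each date, compute
$$Q_t=\frac JN\sum_iP_I(z_{it})P_I(z_{it})^\top,\qquad\omega_t=\det Q_t,\qquad k_{it}(z)=\frac JNP_I(z)^\top\operatorname{adj}(Q_t)P_I(z_{it}).$$
2. Form $y_t(z)=\sum_ik_{it}(z)y_{it}$, $w_t(z)=\sum_ik_{it}(z)w_{it}$ and $x_t=\omega_tX_t$.
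3. Regress $y_t(z)$ on $(x_t,w_t(z))$ over $t\le n$. Let $\check g(z)$ be the coefficient on $x_t$ and $\check u_t$ the residual.
4. Let $\tilde x_t$ be the residual from regressing $x_t$ on $w_t(z)$, and set $\check v_t(z)=\tilde x_t\check u_t/\overline{\tilde x^2}$. Form the band (3) from $(\check g,\check v)$.

When $Q_t$ is invertible, $y_t(z)$ is $\omega_t$ times the cross-sectional polynomial fit at $z$. Dates with a nearly empty cell receive little weight, so no trimming is needed.

Define $u_t(z)=\sum_ik_{it}(z)u_{it}$, and let $e_t(z)$ be its residual after population projection on $w_t(z)$. Let $\mathcal H_I$ be the span of $u(z)$ and the coordinates of $w(z)$ over $z\in I$. Its dimension is at most $r(d+1)$. The next condition takes the place of Assumption 3.

**Assumption 5 (Standardized local variables).** In every cell:

(i) $x_t$ has short memory and $\mathbb Ex_t^2\ge c$.

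(ii) Every $f\in\mathcal H_I$ with $\|f_t\|_2=1$ has short memory and $\|f_t\|_{2q}\le C$.

(iii) $\langle xe(z),xe(z)\rangle\ge c\|e_t(z)\|_2^2>0$.

Set $\sigma_\circ^2(z)=n^{-1}\langle xe(z),xe(z)\rangle/(\mathbb Ex_t^2)^2$.

**Theorem 4 (Band without the threshold).** *Under Assumptions 1, 2, 4 and 5, uniformly in $z$,*
$$\check g(z)-g(z)=O_p\big(J^{-\kappa}+\sqrt\ell\,\sigma_\circ(z)\big).$$
*If $\sqrt\ell J^{-\kappa}/\inf_{\mathcal Z_0}\sigma_\circ(z)\to0$, the band of Algorithm 1 has simultaneous coverage tending to $1-\alpha$. Its half-width is $O_p(\sqrt\ell\,\sigma_\circ(z))$ uniformly on $\mathcal Z_0$.*

**Proposition 3.** *Consider the factor DGP, with states that need not be exogenous. Suppose that $\lambda$ has bounded Hölder-$\kappa$ norm with $\kappa\le r$, that $J/N\to0$, and that $N\le\min(T^C,CJ^{2\kappa+1})$. Then Assumptions 1, 2 and 5 hold for every $q$, and uniformly in $z$,*
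$$\sigma_\circ^2(z)\asymp|\lambda(z)|^2/T+J/(NT).$$

**Remark 2 (State-specific optimality).** In this model, take $J\asymp(NT\ell^2)^{1/(2\kappa+1)}$ and $L\asymp T^{2/9}$. The band is then valid for every polynomially growing $N$ with $N^{2\kappa}\gg T\ell^2$. Its width matches Proposition 2(b) up to logarithms at all states simultaneously.

## 6 Conclusion

The pooled spline LP supports uniform inference in panels with up to about $JT$ units, and in wider ones if aggregate noise is present at every state of interest. Otherwise its intervals can fail at states with little aggregate exposure. Smoothing date by date restores coverage there. Like DGJW's theory, ours treats $J$ and the knots as deterministic. It does not cover data-driven tuning or unit and time fixed effects.

## Appendix A: Technical Details

Write $|\cdot|_\infty$ for the maximum norm of a vector and the maximum absolute row sum of a matrix. For a vector sequence, $|\cdot|_L$ is the maximum over coordinates. Let $\pi_T=\ell/\sqrt T$.

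### A.1 Cited Results

**(F1)** (de Boor, 2001; Schumaker, 1981.) The $B_j$ are nonnegative, $CJ$-Lipschitz and supported on at most $r$ cells, and at most $r$ of them are nonzero on a cell. Moreover, $|a|_\infty\le C\sup_z|B(z)^\top a|$ and $J\int(B^\top a)^2\asymp|a|^2$. There is a $b$ for which $R=g-B^\top b$ satisfies $\sup|R|\le CJ^{-\kappa}$.

**(F2)** (Demko, Moss and Smith, 1984.) If a symmetric matrix $A$ has bounded bandwidth and eigenvalues in $[c,C]$, the entries of $A^{-1}$ decay geometrically away from the diagonal. In particular, $|A^{-1}|_\infty\le C'$.

In the next two results, $\Xi_1,\dots,\Xi_K$ are independent centered vectors in $\mathbb R^p$.

**(F3)** (Chernozhukov, Chetverikov and Kato, 2015, Lemma 8.)
$$\mathbb E\Big|\sum_k\Xi_k\Big|_\infty\le C\Big\{\Big(\max_j\sum_k\mathbb E\Xi_{kj}^2\Big)^{1/2}\sqrt{\log2p}+\Big\|\max_k|\Xi_k|_\infty\Big\|_2\log2p\Big\}.$$

**(F4)** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1.) Suppose that $\mathbb E\Xi_{kj}^2\ge c$, $\mathbb E|\Xi_{kj}|^3\le\beta$, $\mathbb E\Xi_{kj}^4\le\beta^2$ and $\||\Xi_k|_\infty\|_q\le\beta$, with $\beta\ge1$. Uniformly over rectangles, the law of $K^{-1/2}\sum_k\Xi_k$ differs from the Gaussian law with the same covariance by at most
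$$C\big\{\beta^2K^{-1}\log^7(pK)\big\}^{1/6}+C\big\{\beta^2K^{2/q-1}\log^3(pK)\big\}^{1/3}.$$

**(F5)** (Ibid., Lemma A.1; Chernozhukov, Chetverikov, Kato and Koike, 2022, Proposition 2.1.) Let $G$ be centered Gaussian in $\mathbb R^p$ with unit variances. The distribution function of $|G|_\infty$ is $C\sqrt{\log2p}$-Lipschitz. Changing the covariance entries by at most $\Delta$ changes it by at most $C\sqrt\Delta\log2p$.

### A.2 Preliminary Bounds

Assumption 4 implies
$$L\le T^{1-c},\qquad(TJ)^{1/q}\le T^{1/2-\epsilon/q},\qquad J^{2/q}(L/T)^{1-2/q}\le T^{-2\epsilon/q}.\tag{4}$$

Let $M_{jt}=\frac JN\sum_iB_j(z_{it})$. Assumption 2(iii) and $J\le N$ give
$$\mathbb Ee^{M_{jt}}\le\exp\{(e^{J/N}-1)CN/J\}\le C'.$$
So $M_{jt}$ has bounded moments of every order. By Hölder's inequality,
$$\frac JN\sum_iB_j(z_{it})|w_{it}|\le M_{jt}^{1-1/(2q)}\Big(\frac JN\sum_iB_j(z_{it})|w_{it}|^{2q}\Big)^{1/(2q)}.$$
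Cauchy–Schwarz then gives $\mu\le CJ^{1/(2q)}$, and $\mu\le C$ under (LM). With (4),
$$\mu^2\pi_T\to0,\qquad\mu\pi_T\sqrt L\to0.\tag{5}$$
The row sums of $A$ are $\mathbb EX_t^2M_{jt}\le C$, so (F2) gives $|A^{-1}|_\infty\le C$.

Short memory is preserved by Lipschitz maps and linear combinations with polynomially bounded constants. If a short-memory process has a polynomially bounded $L^p$ norm for some $p>2$, interpolation gives geometric decay in $L^2$ as well. The product of two such processes therefore has short memory.

Finally, let $U_s(f)=(L+1)^{-1/2}\sum_{t\in[s,s+L]\cap[1,n]}f_t$. Counting windows gives the standard identity
$$\langle f,f'\rangle_L=n^{-1}\sum_{s=1-L}^nU_s(f)U_s(f').\tag{6}$$
Hence $|\cdot|_L$ is a seminorm and $|f|_L^2\le(L+1)\overline{f^2}$. Also $|f|_L\le|f'|_L$ whenever $|f_t|\le f'_t$ for all $t$.

### A.3 Two Lemmas

Both lemmas maintain the growth conditions of Assumption 4.

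**Lemma 1 (Averages and Bartlett covariances).** *Let $f^1,\dots,f^p$, with $p\le CJ$, be centered short-memory processes with $\|f^j_t\|_q\le C$.*

*(a) $\max_j|\bar f^j|=O_p(\pi_T)$ and $\max_j|f^j|_L=O_p(\sqrt\ell)$.*

*(b) If they are scores, then $\max_{j,k}|\langle f^j,f^k\rangle_L-\langle f^j,f^k\rangle|=o_p(\ell^{-2})$.*

*Proof.* Let $\tilde f_t=\mathbb E[f_t\mid\zeta_{t+h-m},\dots,\zeta_{t+h}]$. Telescoping the conditional expectations gives $\|f_t-\tilde f_t\|_1\le\sum_{k>m}T^C\rho^k$. By interpolation, we can choose $m\asymp\ell$ so that $\sum_{j,t}\|f^j_t-\tilde f^j_t\|_2\le T^{-2}$. This error is negligible in every quantity below, and $\tilde f$ is $m$-dependent.

Split any set $\mathcal T$ of dates into residue classes modulo $m+1$. Within a class the terms are independent. Rosenthal's inequality, (F3) and (4) give
$$\Big\|\sum_{t\in\mathcal T}\tilde f^j_t\Big\|_q\le C\sqrt{m|\mathcal T|},\qquad\mathbb E\max_j\Big|\sum_{t\in\mathcal T}\tilde f_t^j\Big|\le C\big(\sqrt{m\ell|\mathcal T|}+m\ell T^{1/2-\epsilon/q}\big).\tag{7}$$
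This proves the first claim of (a). It also gives $\|U_s(\tilde f^j)\|_q\le C\sqrt m$.

Now split the sum (6) into residue classes modulo $L+m+1$. There are $O(L)$ classes, each with $O(n/L)$ independent terms. Within a class, the maximum of $|U_s(\tilde f^j)U_s(\tilde f^k)|$ over $s,j,k$ is $\max_{s,j}U_s(\tilde f^j)^2$. Its $L^2$ norm is at most $Cm(nJ/L)^{2/q}$. By (F3) and (4),
$$\mathbb E\max_{j,k}\big|\langle\tilde f^j,\tilde f^k\rangle_L-\mathbb E\langle\tilde f^j,\tilde f^k\rangle_L\big|\le Cm\big\{\sqrt{\ell L/n}+\ell J^{2/q}(L/n)^{1-2/q}\big\}=O(T^{-c}).$$
Since $\mathbb E|\tilde f^j|_L^2\le Cm$, part (a) follows. For scores, only lags up to $h$ contribute, so $\mathbb E\langle f^j,f^k\rangle_L=\langle f^j,f^k\rangle+O(1/L)$. This proves (b). ∎

For uncentered processes with the same bounds, adding back the mean gives $\max_j|f^j|_L=O_p(\sqrt L)$.

The next lemma discretizes standardized coefficient vectors instead of states. It therefore needs no continuity of the studentized process in $z$.

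**Lemma 2 (From linearization to coverage).** *Let $f^1,\dots,f^p$ be scores as in Lemma 1. Suppose that each $v(z)$, $z\in\mathcal Z_0$, is a combination of boundedly many of them with bounded nonrandom coefficients, and that $\langle v(z),v(z)\rangle=1$.*

*(a) $\sup_z\sqrt n|\bar v(z)|=O_p(\sqrt\ell)$ and $\sup_z\big||v(z)|_L-1\big|=o_p(\ell^{-2})$.*

*(b) Let $\hat g(z)$ and $\hat v(z)\in\mathbb R^n$ be any statistics such that the $\hat v(z)$ lie in a union of at most $J$ random subspaces of bounded dimension. Suppose that for some $\sigma(z)>0$,*
$$\sup_z\Big|\frac{\hat g(z)-g(z)}{\sigma(z)}-\sqrt n\,\bar v(z)\Big|=o_p(\ell^{-1/2}),\qquad\sup_z\Big|\frac{\hat v(z)}{\sqrt n\,\sigma(z)}-v(z)\Big|_L=o_p(\ell^{-1}).\tag{8}$$
*Then the conclusions of Theorem 2 hold for the band (3) built from them.*

*Proof.* **Step 1: A net.** There are polynomially many possible supports for the coefficient vectors, and each has bounded size. So there is a set $\mathcal G\subset\mathcal Z_0$ with $|\mathcal G|\le T^C$ such that every $z$ has a point $z'\in\mathcal G$ whose coefficients differ by at most $T^{-1}$ in total. By Lemma 1(a), uniformly in $z$,
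$$\sqrt n\,|\bar v(z)-\bar v(z')|+|v(z)-v(z')|_L=O_p(\ell/T).$$
Let $G$ be centered Gaussian on $\mathcal G$ with covariance $\langle v(z),v(z')\rangle$, and let $\Psi$ be the distribution function of $|G|_\infty$.

**Step 2: Gaussian approximation.** Pass to the $m$-dependent versions $\tilde v$. Let $\delta=\min(\epsilon/q,1/4)$ and $S=\lceil T^\delta\rceil$. Form $K=\lfloor n/(S+m)\rfloor$ blocks of length $S$, separated by gaps of length $m$. At most $Cnm/S$ dates are left out. By (7), they contribute $O_p(T^{-c})$ to $\sqrt n\,\bar v(z)$, uniformly in $z$.

The vectors $\Xi_k=(K/n)^{1/2}\sum_{t\in\text{block }k}(\tilde v_t(z))_{z\in\mathcal G}$ are independent. Scores are uncorrelated beyond lag $h$, so the covariance of $\Xi_k$ is within $O(T^{-c})$ of that of $G$. By (7), each coordinate has $L^q$ norm at most $C\sqrt m$. Every coordinate is a bounded combination of block sums of the $\tilde f^j$, so $\||\Xi_k|_\infty\|_q\le CJ^{1/q}\sqrt m$.

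Thus (F4) applies with $\beta=CJ^{1/q}m^{3/2}$, and by (4),
$$\beta^2K^{2/q-1}\le Cm^3T^{\delta-2\epsilon/q}=O(T^{-c}).$$
By (F4) and (F5), the distribution function of $\max_{\mathcal G}\sqrt n|\bar v(z)|$ is uniformly within $o(1)$ of $\Psi$. Since $\mathbb E|G|_\infty\le C\sqrt\ell$, the first claim of (a) follows. The second follows from Lemma 1(b).

**Step 3: The studentized statistic.** By (a) and (8), $\sup_z|\hat\sigma(z)/\sigma(z)-1|=o_p(\ell^{-1})$. Hence
$$\sup_z\frac{|\hat g(z)-g(z)|}{\hat\sigma(z)}=\max_{\mathcal G}\sqrt n|\bar v(z)|+o_p(\ell^{-1/2}).$$
Since $\Psi$ is $C\sqrt\ell$-Lipschitz, the distribution function of the left side is also uniformly within $o(1)$ of $\Psi$.

**Step 4: The critical value.** Let $\mathcal N_s$ be standard normals, independent of each other and of the data, and put $\mathbb G(f)=n^{-1/2}\sum_s\mathcal N_sU_s(f)$. By (6), we may take $G^*(z)=\mathbb G(\hat v(z))$.

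On a subspace of bounded dimension, $\sup|\mathbb G(f)|^2/|f|_L^2$ is conditionally chi-squared with boundedly many degrees of freedom. On a union of $T^C$ such subspaces, $\sup|\mathbb G(f)|/|f|_L$ therefore has conditional mean at most $C\sqrt\ell$. This gives $\hat c=O_p(\sqrt\ell)$.

The differences $\hat v(z)/|\hat v(z)|_L-v(z')$ lie in such a union, and their seminorms are uniformly $o_p(\ell^{-1})$. So the simulated supremum differs from $\max_{\mathcal G}|\mathbb G(v(z))|$ by $o_p(\ell^{-1/2})$ in conditional mean. By Lemma 1(b) and (F5), its conditional distribution function is uniformly within $o_p(1)$ of $\Psi$.

For each small $\eta>0$, it follows that $\hat c$ lies between the $1-\alpha-\eta$ and $1-\alpha+\eta$ quantiles of $\Psi$ with probability tending to one. Step 3 and the continuity of $\Psi$ give coverage $1-\alpha+o(1)$. ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 1

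**Step 1: The linear term.** Let $v_t(z)=B(z)^\top A^{-1}s_t/(\sqrt n\,\sigma(z))$. On each cell these processes span a space of dimension at most $r$. Choose a basis of that space that is orthonormal for $\langle\cdot,\cdot\rangle$.

Each basis element has the form $a^\top s_t$ with $a^\top\Omega a=1$. By Assumption 3, its $L^q$ norm is bounded and $|a|^2\le CN/J$, so it has short memory. The coefficients of $v(z)$ in this basis have norm one. Thus Lemma 2(a) applies on $[0,1]$, and with (F1),
$$|A^{-1}\bar s|_\infty=O_p(\sqrt\ell\,\bar\sigma).\tag{9}$$

**Step 2: The design.** The matrix $A_t$ is banded. The entries of $A_t$, $H_t$ and $D_t/\mu$ have short memory and bounded $L^q$ norms, and $\mathbb ED_t=0$. Lemma 1 and (5) give
$$|\bar A-A|_\infty+|\tilde A-A|_\infty=O_p(\pi_T),\qquad|\bar D|_\infty=O_p(\mu\pi_T),\qquad|\bar H^{-1}|_\infty=O_p(1).\tag{10}$$
A Neumann series gives $|\tilde A^{-1}|_\infty=O_p(1)$.

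**Step 3: The normal equations.** Let $\Delta_b=\hat b-b$, $\Delta_\gamma=\hat\gamma-\gamma$ and
$$R_t=\frac JN\sum_iX_t^2B(z_{it})R(z_{it}).$$
Since $|R_{jt}|\le CJ^{-\kappa}X_t^2M_{jt}$, Lemma 1 gives $|\bar R|_\infty=O_p(J^{-\kappa})$ and $|(R_t)|_L=O_p(\sqrt LJ^{-\kappa})$. The normal equations are
$$\Delta_b=A^{-1}\{\bar s+\bar R-(\bar A-A)\Delta_b-\bar D\Delta_\gamma\},$$
$$\bar H\Delta_\gamma=\bar s^w-J^{-1}\bar D^\top\Delta_b+\frac1{Nn}\sum_{i,t}X_tw_{it}R(z_{it}).$$
The last term averages martingale differences in $t$, so it is $O_p(J^{-\kappa}/\sqrt T)$. Also $\mu|\bar s^w|=O_p(\bar\sigma)$. With $\delta_T=J^{-\kappa}+\sqrt\ell\,\bar\sigma$, (9) and (10) give
$$|\Delta_b|_\infty\le O_p(\delta_T)+O_p(\pi_T)(|\Delta_b|_\infty+\mu|\Delta_\gamma|),\qquad\mu|\Delta_\gamma|\le O_p(\delta_T)+O_p(\mu^2\pi_T)|\Delta_b|_\infty.$$
Adding these and using (5), and then substituting back, we obtain
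$$|\Delta_b|_\infty+\mu|\Delta_\gamma|=O_p(\delta_T),\qquad|\Delta_b-A^{-1}\bar s|_\infty=O_p(\pi_T\delta_T+J^{-\kappa}).\tag{11}$$
The rate follows because the $B_j$ are nonnegative and sum to one.

**Step 4: The standard errors.** We have $|A^{-1}B(z)|\asymp1$. Assumption 3, the definition of $\chi$ and $\mu\le C\sqrt J$ give the first bounds.

Under (LM), $\frac JN\sum_i\mathbb E[B_j(z_{it})X_t^2u_{it}^2]\le C$. Conditional Cauchy–Schwarz and $\mathbb E[M_{jt}\mid\mathcal A]\le C$ give $\Lambda\le C$. Conditional independence gives $\mathbb E\operatorname{Var}(s_{jt}\mid\mathcal A)\le CJ/N$. Therefore
$$\sqrt n\,\sigma(z)\le\sqrt{2h+1}\,|A^{-1}|_\infty\max_j\|s_{jt}\|_2\le C\big(\Lambda+\sqrt{J/N}\big).$$
Finally, $\mu\varsigma\le C\Lambda$. ∎

### B.2 Proof of Theorem 2

We verify (8) for the $v(z)$ above. The subspace condition holds because at most $r$ splines are nonzero on a cell.

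**Step 1: The estimator.** By (11), the first quantity in (8) is
$$O_p\big((\pi_T\sqrt\ell\,\bar\sigma+J^{-\kappa})/\underline\sigma\big),$$
which is $o_p(\ell^{-1/2})$ by (U) and (R).

**Step 2: The estimated scores.** Substituting the residuals gives $\hat s_t=s_t-\bar s+\varrho_t$, where
$$\varrho_t=R_t+(\bar s-A\Delta_b)-(A_t-A)\Delta_b-D_t\Delta_\gamma-\bar D\bar H^{-1}\hat s_t^w.$$
By (11), the first two terms have seminorm $O_p(\sqrt L(\pi_T\delta_T+J^{-\kappa}))$. By Lemma 1(a) and (11), the next two have seminorm $O_p(\sqrt\ell\,\delta_T)$.

For the last term, $\mathbb E|s^w|_L^2\le d\varsigma^2$, and
$$|\hat s_t^w-s_t^w|\le\sup_z|\hat g-g|\,\frac{|X_t|}N\sum_i|w_{it}|+\frac{|\Delta_\gamma|}N\sum_i|w_{it}|^2.$$
Hence $|\hat s^w-s^w|_L=O_p(\sqrt L\delta_T)$. The last term of $\varrho$ thus has seminorm $O_p(\mu\pi_T\varsigma+\mu\pi_T\sqrt L\delta_T)$, and $\mu\pi_T\varsigma\le\ell\bar\sigma$. With (5),
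$$|\varrho|_L=O_p\big(\ell\bar\sigma+\sqrt LJ^{-\kappa}\big).\tag{12}$$

**Step 3: The inverse Gram matrix.** The bound $|a|_\infty\le C\sup_z|B(z)^\top a|$ remains true when the $a_j$ lie in a seminormed space, as one sees by applying a norming linear functional. Lemma 2(a) therefore gives
$$|A^{-1}(s-\bar s)|_L\le C\sup_{z\in[0,1]}\sqrt n\,\sigma(z)\,|v(z)-\bar v(z)|_L=O_p(\sqrt n\,\bar\sigma).\tag{13}$$
Now
$$\tilde A^{-1}\hat s_t=A^{-1}(s_t-\bar s)+\tilde A^{-1}(A-\tilde A)A^{-1}(s_t-\bar s)+\tilde A^{-1}\varrho_t.$$
By (10), (12) and (13), the second quantity in (8) is
$$O_p\Big(\sqrt{\frac{L\ell}T}+\frac{\ell\bar\sigma}{\sqrt T\underline\sigma}+\sqrt{\frac LT}\,\frac{J^{-\kappa}}{\underline\sigma}\Big).$$
This is $o_p(\ell^{-1})$ by (4), (R) and (U). Lemma 2(b) completes the proof. ∎

### B.3 Proof of Theorem 3

Proposition 1 gives $\mu\le C$, $\bar\sigma\le C/\sqrt T$ and $n\sigma^2(0)\asymp\tau^2$, where $\tau=\sqrt{J/N}=o(T^{-1/2})$. The bounds (10)–(13) did not use (U) or (R). Since $b=0$, $\gamma=0$ and $R=0$, they hold without the terms in $J^{-\kappa}$, so $\delta_T=O(\sqrt{\ell/T})$.

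**Step 1: The estimator.** Write $\frac JN\sum_iB(z_{it})B(z_{it})^\top=A+E_t$. The banded matrices $E_t$ are i.i.d., centered and independent of $(X,W)$. By Rosenthal's inequality, the entries of $E_t/\tau$ have bounded moments. Let $a=A^{-1}B(0)$, whose entries have bounded absolute sum. Since the splines sum to one, $D_t=X_t(A+E_t)\mathbf 1W_t^\top$ and $a^\top A\mathbf 1=1$. Hence
$$a^\top(s_t-A_t\hat b-D_t\hat\gamma)=-X_t^2\hat g(0)-X_tW_t^\top\hat\gamma+\psi_t,\tag{14}$$
where
$$\psi_t=a^\top s_t-X_t^2a^\top E_t\hat b-X_t(a^\top E_t\mathbf 1)W_t^\top\hat\gamma.$$
The score $a^\top s_t$ has variance $O(\tau^2)$. Applying Lemma 1 to the other two terms gives
$$\bar\psi=O_p(\tau/\sqrt T)=o_p(1/T),\qquad|\psi|_L=O_p(\tau)=o_p(T^{-1/2}).$$

Let $\eta_1=n^{-1/2}\sum_tW_tX_t$ and $\eta_2=n^{-1/2}\sum_tW_tX_{t+1}$. The difference $s_t^w-W_tX_{t+1}/2$ is serially uncorrelated, with mean zero and variance $O(1/N)$. The second normal equation therefore gives $\sqrt n\,\hat\gamma=\eta_2/2+o_p(1)$. The left side of (14) averages to zero, so
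$$n\hat g(0)=-\eta_1^\top\eta_2/2+o_p(1).$$

**Step 2: The standard error.** We have $\bar H\to_pI_d$ and $\sqrt n\,a^\top\bar D=\eta_1^\top+o_p(1)$. The sequence $\hat s^w_t-W_tX_{t+1}/2$ has seminorm $O_p(N^{-1/2}+\sqrt L\delta_T)=o_p(1)$. Also $|X^2|_L\,|\hat g(0)|=O_p(\sqrt L/T)=o_p(T^{-1/2})$. Then (14) shows that, up to $o_p(1)$ in $|\cdot|_L$,
$$\sqrt n\,a^\top\hat s_t=-\tfrac12\big(X_tW_t^\top\eta_2+X_{t+1}W_t^\top\eta_1\big).$$
The same expansion holds for $\sqrt n\,\hat v_t(0)$. Indeed, $|\tilde A-\overline{X^2}A|_\infty=O_p(\ell^2/T)$, while $|\hat s|_L=O_p(1)$ by (12) and (13).

The scores $X_tW_t$ and $X_{t+1}W_t$ have long-run variance $I_d$ and long-run cross-covariance $\mathbb EW_tW_{t-1}^\top=I_d/2$. By Lemma 1(b),
$$n^2\hat\sigma^2(0)=\tfrac14\big(|\eta_1|^2+|\eta_2|^2+\eta_1^\top\eta_2\big)+o_p(1).$$

**Step 3: The limit.** By the central limit theorem for finitely dependent sequences, $(\eta_1,\eta_2)$ is asymptotically Gaussian with those covariances. Thus $|\eta_1+\eta_2|^2/3$ and $|\eta_1-\eta_2|^2$ converge to independent $\chi_d^2$ variables $U$ and $V$. Jointly,
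$$\eta_1^\top\eta_2\Rightarrow(3U-V)/4,\qquad|\eta_1|^2+|\eta_2|^2+\eta_1^\top\eta_2\Rightarrow(9U+V)/4.$$
This gives both limits. The limit of the $t$-statistic is negative with probability above $1/2$, so it is not standard normal. Divided by $\sqrt d$, it tends in probability to $-1/\sqrt{10}$ as $d\to\infty$, so its coverage probability tends to zero. ∎

### B.4 Proof of Theorem 4

**Step 1: The regression at one state.** For $z\in I$,
$$\sum_ik_{it}(z)P_I(z_{it})=\omega_tP_I(z).$$
Let $M_t$ be the sum of the $M_{jt}$ over the splines that are nonzero on $I$. It bounds the entries of $Q_t$, so $|\omega_t|+\sum_i|k_{it}(z)|\le CM_t^r$. In particular, $\|x_t\|_{2q}\le C$. A Taylor expansion of $g$ on $I$ gives, for a nonrandom $\gamma(z)$,
$$y_t(z)=g(z)x_t+w_t(z)^\top\gamma(z)+e_t(z)+\beta_t(z),\qquad|\beta_t(z)|\le CJ^{-\kappa}|X_t|M_t^r.$$

Replace $w(z)$ by an $L^2$-orthonormal basis of its span. This changes neither $\check g$ nor $\check v$. The weights $k_{it}(z)$ are $\mathcal F_{t-1}$-measurable, so by Assumption 1, $xf$ is a score for every $f\in\mathcal H_I$. Consequently $x$, $w(z)$ and $e(z)$ are mutually orthogonal in $L^2$. Let $\tau(z)=\|e_t(z)\|_2$. Assumption 5 gives $\sqrt n\,\sigma_\circ(z)\asymp\tau(z)$.

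**Step 2: Linearization.** Fix an $L^2$-orthonormal basis of each $\mathcal H_I$. Apply Lemma 1 to the pairwise products among these basis elements and $x$, and to $X_t^2M_t^{2r}$. There are at most $CJ$ such processes. Their averages are within $O_p(\pi_T)$ of their means, and their seminorms are $O_p(\sqrt L)$.

The coordinates of $w(z)$ and $e(z)/\tau(z)$ have coefficient vectors of norm one in the basis. So the same bounds hold for their products, uniformly in $z$. The sample Gram matrix of $(x,w(z))$ is therefore $\operatorname{diag}(\mathbb Ex_t^2,1,\dots,1)+O_p(\pi_T)$. The sample cross-moment of $(x,w(z))$ with $e+\beta$ is $O_p(\pi_T\tau(z)+J^{-\kappa})$. All coefficient errors have this order, and uniformly in $z$,
$$\check g(z)-g(z)=\overline{xe(z)}/\mathbb Ex_t^2+O_p\big(\pi_T^2\tau(z)+J^{-\kappa}\big).\tag{15}$$

Set $v(z)=xe(z)/\langle xe(z),xe(z)\rangle^{1/2}$. It is a bounded combination of the scores $xf$, with $f$ in the basis, so Lemma 2 applies. Part (a) and (15) give the stated rate. The first quantity in (8) is
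$$O_p\big(\ell^2/\sqrt T+J^{-\kappa}/\inf\nolimits_{\mathcal Z_0}\sigma_\circ\big)=o_p(\ell^{-1/2}).$$

**Step 3: The estimated scores.** The coefficients of the sample regression of $x$ on $w(z)$ are $O_p(\pi_T)$, and $\overline{\tilde x^2}=\mathbb Ex_t^2+O_p(\pi_T)$. Thus $\check v(z)-xe(z)/\mathbb Ex_t^2$ has two parts. One is a combination of the products in Step 2, with coefficients $O_p(\pi_T\tau(z)+J^{-\kappa})$. The other is $\tilde x\beta/\overline{\tilde x^2}$, where $|\tilde x_t\beta_t|\le CJ^{-\kappa}(\tilde x_t^2+X_t^2M_t^{2r})$.

The second quantity in (8) is therefore
$$O_p\Big(\sqrt{L/T}\,\big(\ell+J^{-\kappa}/\inf\nolimits_{\mathcal Z_0}\sigma_\circ\big)\Big)=o_p(\ell^{-1}).$$
Within a cell, $\check v(z)$ lies in the span of the pairwise products of boundedly many observed sequences. These are $x$ and the polynomial coefficients of $y(z)$ and $w(z)$. Lemma 2(b) completes the proof. ∎

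### B.5 Proofs of Propositions 1 and 3

Let $\mathcal F_t$ be generated by all innovations up to date $t$, and let $\mathcal A=\sigma(\xi_s:s\in\mathbb Z)$. Then $\gamma=0$. Assumptions 1 and 2 and (LM) follow from the definition of the DGP and (F1). In particular, the coordinates of $s^w$ are scores with variance at most $C(\sup|\lambda|^2+1/N)$. Since also $\|\mathbb E[s_{jt}\mid\mathcal A]\|_2\le C\sup|\lambda|$, the bound on $\Lambda$ follows.

**Step 1: A variance identity.** For weights $k_{it}$ that are functions of $(z_{1t},\dots,z_{Nt})$, put
$$\theta_t=\sum_ik_{it}\lambda(z_{it}),\qquad V_t=|\theta_t|^2+\sum_ik_{it}^2.$$
Given $\mathcal F_{t-1}$, the variables $X_t$ and $\sum_ik_{it}u_{it}$ are independent centered Gaussians with variances $1$ and $V_t$. Let $\phi_t$ be their product.

Given $\mathcal F_{t-1}$, $\phi_t$ is a centered even function of the Gaussian innovations not yet realized. Each earlier $\phi_s$ is an affine function of them. So $\phi$ is serially uncorrelated, and
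$$\langle\phi,\phi\rangle=\mathbb EV_t,\qquad\|\phi_t\|_p\le C_p\|V_t^{1/2}\|_p.\tag{16}$$

**Step 2: Proposition 1.** Take $k_{it}=\frac JNa^\top B(z_{it})$, so that $\phi_t=a^\top s_t$. By (F1), $\mathbb E\sum_ik_{it}^2\asymp|a|^2J/N$. By Jensen's inequality, $\sum_ik_{it}^2\le\frac JN\sum_ja_j^2M_{jt}$.

Exogenous states are independent across $i$. The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\|\theta_t-\mathbb E\theta_t\|_p\le C_p|a|\sqrt{J/N}$. Hence for every $p\ge2$,
$$\|V_t^{1/2}\|_p\asymp|\mathbb E\theta_t|+|a|\sqrt{J/N}.$$
With (16), this proves Assumption 3. If $\lambda=\Theta^\top B$ and $a=A^{-1}B(z)$, then $\mathbb E\theta_t=\Theta^\top Aa=\lambda(z)$. This gives the order of $\sigma^2(z)$.

**Step 3: Proposition 3.** Every element of $\mathcal H_I$ has the form
$$f_t=\omega_ta_0^\top W_t+\sum_ik_{it}u_{it},\qquad k_{it}=\frac JNa^\top\operatorname{adj}(Q_t)P_I(z_{it}).$$
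Write $\lambda=\Theta^\top P_I+O(J^{-\kappa})$ on $I$. With $M_t$ as in B.4,
$$|\theta_t-\omega_t\Theta^\top a|\le CJ^{-\kappa}|a|M_t^r,\qquad\sum_ik_{it}^2=\frac JN\,\omega_t\,a^\top\operatorname{adj}(Q_t)a.$$
Let $K_a=|\Theta^\top a|+|a|\sqrt{J/N}$. Since $J^{-\kappa}\le C\sqrt{J/N}$, we get $\|V_t^{1/2}\|_p\le C_pK_a$.

Given $\mathcal A$, the mean of $Q_t$ has eigenvalues in $[c,C]$, and its entries have variance $O(J/N)=o(1)$. So on an event of probability at least $1/2$, the eigenvalues of $Q_t$ are bounded away from zero and $M_t$ is bounded. On that event, $\omega_t\ge c$ and $V_t^{1/2}\ge cK_a$. This gives $\mathbb Ex_t^2\ge c$.

Given $\mathcal F_{t-1}$, $f_t$ is Gaussian with mean $\omega_ta_0^\top W_t$ and variance $V_t$. Therefore $\|f_t\|_p\asymp|a_0|+K_a$ for every $p\ge2$, which is the moment bound in Assumption 5(ii).

If $\|f_t\|_2=1$, then $|a_0|+|a|\le T^C$. The state has bounded density, so it and its coupled copy $z^*_{it}$ fall in different cells with probability at most $C(J\|z_{it}-z_{it}^*\|_1)^{1/2}$. Thus $P_I(z_{it})$ has short memory, and so do $x_t$ and $f_t$.

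Finally, $\mathbb E[u_t(z)\mid\mathcal F_{t-1}]=0$, so $e(z)=u(z)$. Take $a=P_I(z)$ and apply (16) with weights $\omega_tk_{it}$. This gives
$$\langle xe(z),xe(z)\rangle=\mathbb E\omega_t^2V_t\asymp\|e_t(z)\|_2^2\asymp K_a^2\asymp|\lambda(z)|^2+J/N.$$
This proves Assumption 5(iii) and the order of $\sigma_\circ^2(z)$. ∎

### B.6 Proof of Proposition 2

Let $F_t$ consist of latent date-$t$ shocks, so that dates are independent. Hold $\lambda$ fixed, and let $\mathrm{KL}(g)$ be the Kullback–Leibler divergence of the data under $g$ from the data under $g=0$. Then
$$\mathrm{KL}(g)\le\frac{NT}2\int g^2,\qquad\mathrm{KL}(\lambda^\top\theta)\le\frac T2|\theta|^2.\tag{17}$$
The first bound follows by revealing $F$. For the second, the data under $g=\lambda^\top\theta$ are obtained from the null model by replacing $F_t$ with $F_t+\theta X_t$.

We use two standard testing bounds (Tsybakov, 2009, Theorems 2.2 and 2.5). The worst-case testing error is bounded away from zero for two hypotheses with bounded divergence. The same holds for a null and $K\ge2$ alternatives whose divergences from it are at most $(\log K)/10$.

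**Part (a).** Fix a smooth $\varphi$ supported in $(0,1)$ with $\sup|\varphi|=1$, and let $\varphi_k(z)=\varphi(Kz-k+1)$ for $k\le K$. The functions $0,a\varphi_1,\dots,a\varphi_K$ are $a$ apart in sup norm. They lie in the Hölder ball if $aK^\kappa\le c$. We make two choices.

- Take $\lambda=0$, $K\asymp(NT/\ell)^{1/(2\kappa+1)}$ and $a=cK^{-\kappa}$. The first bound in (17) is at most $Cc^2\ell$.
- Take $K=\lfloor T^{1/(4\kappa+2)}\rfloor$, $\lambda=\lambda_0(\varphi_1,\dots,\varphi_K)^\top$ and $a=c\lambda_0\sqrt{\ell/T}$. The second bound in (17) is at most $c^2\ell$.

In both cases $\log K\asymp\ell$, so a small $c$ suffices. The larger of the two separations is at least half their sum, which proves (a).

**Part (b).** Compare $g=0$ with two alternatives in turn. The first is a bump at $z$ of width $(NT)^{-1/(2\kappa+1)}$ and height $c(NT)^{-\kappa/(2\kappa+1)}$. The second, when $\lambda(z)\ne0$, is $g=\lambda^\top\theta$ with $\theta=T^{-1/2}\lambda(z)/|\lambda(z)|$. Both lie in the ball for large $T$, and both have bounded divergence by (17). ∎
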